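# On power laws for the fibers of link invariants

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$-th largest fiber of an invariant holds a proportion at most $1/k$ of the links considered. We give lower bounds of power-law form, each up to a factor subexponential in the crossing bound $n$. On prime alternating links, the $k$-th largest Jones fiber has proportion at least $k^{-1-\varepsilon}$ for $k\le c^n$, where $c>1$ depends on $\varepsilon>0$. For the double branched cover on the same links, the proportion is $1/k$ for $k\le 5.98^n$. On all prime knots it is at least $k^{-7}$ for $k\le1.4^n$, for every invariant that is unchanged by mutation and determines the determinant. These are asymptotic forms of a power law observed by Kelomäki, Lacabanne, Tubbenhauer, Vaz and Zhang. They also show that the universal base $1.0056\ldots$ in those authors' theorem on large fibers cannot be raised to $1.029$.

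## 1. Introduction

This paper asks how large the fibers of a link invariant can be, and how many of them are large. Given an invariant $Q$ on a finite set $\mathcal X$, list its fibers by decreasing size and put
$$p_Q(k,\mathcal X)=\frac{\text{size of the $k$-th fiber}}{\#\mathcal X},$$
with value $0$ if there are fewer than $k$ fibers. Fibers are disjoint, so $p_Q(k,\mathcal X)\le 1/k$. Near equality over a long range of $k$ is ***Zipf's law***, the power law with exponent one.

Let $\mathcal{AL}_n$ be the set of prime alternating links, and $\mathcal K_n$ the set of all prime knots, with at most $n$ crossings. Links are unoriented, non-split and taken up to isotopy. Mutation means Conway mutation. On $\mathcal{AL}_n$ we take the Jones polynomial $J$ up to a factor $\pm t^{j/2}$, so that it needs no orientation.

**Theorem 1.1.** *The following hold, with the $o(n)$ terms uniform in $k$.*

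*(a) For every $\varepsilon>0$ there is $c>1$ such that*
$$k^{-1-\varepsilon}e^{-o(n)}\le p_J(k,\mathcal{AL}_n)\le k^{-1}\qquad(1\le k\le c^n).$$

*(b) Let $Q$ be the mutation class, the oriented double branched cover, or the Heegaard Floer homology $\widehat{HF}$ of that cover with its absolute and relative $\mathrm{spin}^c$ gradings. Then*
$$k^{-1}e^{-o(n)}\le p_Q(k,\mathcal{AL}_n)\le k^{-1}\qquad(1\le k\le 5.98^n).$$

*(c) Let $Q$ be any knot invariant that is unchanged by mutation and determines the determinant. Then*
$$k^{-7}e^{-o(n)}\le p_Q(k,\mathcal K_n)\le k^{-1}\qquad(1\le k\le1.4^n).$$

| Invariant | Prime alternating links | All prime knots |
|---|---|---|
| Jones | (a) | (c) |
| Double branched cover and its $\widehat{HF}$ | (b) | (c) |
| HOMFLYPT, Kauffman | Proposition 3.3 | (c) |
| Alexander, determinant | Proposition 3.1 | (c) |

*Table 1. Where each invariant is treated. A polynomial that needs an orientation is recorded for all orientations.*

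### 1.1. What the theorem says, informally

Kelomäki, Lacabanne, Tubbenhauer, Vaz and Zhang [KLTVZ], building on [ST, St], show that many standard invariants detect exponentially few links in $\mathcal{AL}_n$. They also show that all but an exponentially small proportion of these links lie in fibers of size at least $\eta^n$, for each $\eta<1.0056\ldots$. In their knot tables the Jones fiber sizes lie near a line on log-log axes, and they leave this power law as an observation. Related counts appear in [DGS].

Theorem 1.1 proves power-law bounds and, for alternating links, identifies the exponent of the tail:

> **Large fibers are about as numerous as counting allows.**

This shows how far the fiber theorem of [KLTVZ] can be improved. The largest fibers grow like $6.1479\ldots^n$, the full growth rate of $\mathcal{AL}_n$. Nevertheless, their statement about almost all links fails for the double branched cover at $\eta=1.029$.

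### 1.2. A few remarks

**Remark 1.2.** The closest other result we know is [O+]. In two models of random knot diagrams, it bounds the probability of each determinant value from above by $O(n^{-1/2})$. It does so by conditioning on everything except some local choices, as we do in Lemma 2.5. Our bounds go in the opposite direction and count link types.

**Remark 1.3.** (*Why one might expect this.*) Mutation permutes the summands of a tangle sum. In [St, KLTVZ] this gives upper bounds for the number of mutation classes. If the summands are large, the permutations of a single sum already have almost the full growth rate. Making part of the link rigid then trades fiber size for number of fibers.

**Remark 1.4.** (*Why the Jones polynomial is harder.*) For exponent one, that trade must be almost lossless. Special families such as rational tangles are too scarce for this. The Jones polynomial has to extract information from random 3-connected graphs, and that information has to survive when the tangle is closed up.

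**Remark 1.5.** (*What is not proved.*) In (a) the range depends on $\varepsilon$, and we do not claim that the exponent in (c) is sharp. The range in (b) is nearly optimal: by [KLTVZ] there are eventually fewer than $6.114^n$ mutation classes.

## 2. Proof of the main theorem

We first construct very large families of mutants and deduce (b). We then treat the Jones polynomial as a deformation of electrical conductance, prove two lemmas about random tangles, and deduce (a). Part (c) comes last. Background on Tutte polynomials and electrical networks can be found in [So].

### 2.1. Networks, palettes and pools

A ***network*** is a plane graph $X$ with two ordered terminals on its outer face, such that joining them by a *root edge* gives a loopless 2-connected graph $\widehat X$. Its size $|X|$ is the number of non-root edges. Reading $\widehat X$ as a Tait graph with all signs positive gives a prime alternating link $L(X)$ with $|X|+1$ crossings.

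Until Section 2.6, a ***tangle*** is a network up to flypes. Parallel composition is written $X\parallel Y$. A *core of order $M$* is a rooted 3-connected plane graph with $M$ non-root edges. A *2-isomorphism* is a cycle-preserving bijection of edge sets. We write $[X]$ for the set of tangles $X'$ admitting a root-preserving 2-isomorphism $\widehat X\to\widehat X'$.

Put $\lambda=(101+\sqrt{21001})/40=6.1479\ldots$. We use the following known results.

**(F1)** [MT, ST] Every tangle is exactly one of the following, and different data give different tangles:

- a single edge;
- a parallel sum of $i$ edges and an ordered list of $j$ tangles that are neither edges nor parallel sums, with $i+j\ge2$;
- a series sum, described in the same way;
- a *polyhedral* tangle $G((X_e)_e)$, obtained by substituting tangles for the non-root edges of a core $G$.

**(F2)** [ST] We have $\#\mathcal{AL}_n=\lambda^{n+o(n)}$. There are $O(m^{-5/2}\lambda^m)$ tangles of size $m$, and $\sum_X\lambda^{-|X|}=1/4$. Each link in $\mathcal{AL}_n$ equals $L(X)$ for only $O(n)$ tangles $X$.

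**(F3)** [T1, ST] The number $b_M$ of cores of order $M$ is $\Theta(M^{-5/2}4^M)$. The series $b(u)=\sum b_Mu^M$ satisfies $b(1/4)=1/540$ and $b'(1/4)=167/2025$.

**(F4)** [Gr] The links $L(X)$ and $L(X')$ are mutants if and only if $\widehat X$ and $\widehat X'$ are 2-isomorphic. The three invariants in Theorem 1.1(b) have the same fibers on $\mathcal{AL}_n$.

**(F5)** [CFGN] A uniformly random core of order $M$ has diameter $M^{1/4+o(1)}$ in probability.

By (F2), the weights $4\lambda^{-|X|}$ form a probability law on tangles, the *Boltzmann law*, with finite mean size $\mu$. Let $\mathbf X_M$ be a uniformly random core of order $M$ with independent Boltzmann tangles substituted into it. For large $M$, each possible value $X$ satisfies
$$\lambda^{-|X|}\le\mathbb P(\mathbf X_M=X)=b_M^{-1}4^M\lambda^{-|X|}\le M^3\lambda^{-|X|}.\tag{1}$$

A ***palette*** of order $M$ is a set $\mathcal S$ of possible values of $\mathbf X_M$, all of one size $m$, with $\mathbb P(\mathbf X_M\in\mathcal S)\ge M^{-6}$. Its elements are equally likely, $m\ge M$, and
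$$\#\mathcal S\ge\lambda^mM^{-9}.\tag{2}$$

**Lemma 2.1.** *For large $M$, any set of values of $\mathbf X_M$ of probability at least $M^{-3/2}$ contains a palette of probability at least $M^{-5}$.*

*Proof.* Markov's inequality gives $\mathbb P(|\mathbf X_M|>M^3)=O(M^{-2})$. Within the given set, take the most likely of the remaining sizes. ∎

Let $s=\#\mathcal S$. The ***pool*** $\Pi(\mathcal S,r)$ consists of the parallel sums containing each element of $\mathcal S$ exactly $r$ times. They have size $rsm$, which we call the size of the pool, and they lie in one class $[X]$. Their number is the largest of at most $(rs+1)^s$ multinomial coefficients with sum $s^{rs}$. Hence
$$\#\Pi(\mathcal S,r)\ge\lambda^{rsm}M^{-9rs}(rs+1)^{-s}.\tag{3}$$

Given $\delta>0$, fix a palette $\mathcal F_\delta$ whose order satisfies $9\log M\le\delta M$. We call its pools ***fillers***. Their sizes form an arithmetic progression, and a filler of size $\nu\le n$ has at least
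$$\lambda^\nu e^{-\delta n}n^{-O(1)}\tag{4}$$
elements.

**Example 2.2.** Close up the largest filler of size below $n$. By (F2) and (F4), this gives at least $\lambda^ne^{-\delta n}n^{-O(1)}$ mutually mutant links. Since $\delta$ is arbitrary, this proves the case $k=1$ of (a) and (b).

### 2.2. Mutation classes

The decomposition in (F1), with its planar data forgotten, depends only on the rooted cycle matroid [CE]. By Whitney's theorems, a 3-connected planar graph is determined by its matroid and has two embeddings. Its root has two directions. Therefore
$$\prod_e\#[X_e]\le\#[G((X_e)_e)]\le4\prod_e\#[X_e].\tag{5}$$
Similarly, a sum $X$ with listed tangles $X_1,\dots,X_j$ has $\#[X]\le j!\prod_l\#[X_l]$.

Let $\sigma=\mathbb E\log\#[X]$ under the Boltzmann law.

**Lemma 2.3.** *We have $\sigma/\mu<0.027$. In particular, $h:=\log\lambda-\sigma/\mu>\log5.98$.*

*Proof.* Consider a function $f$ on tangles defined recursively along (F1). It equals $a_0$ on an edge. On a polyhedral tangle it equals $a_1$ plus its values on the substituted tangles. On a sum it equals $a(i,j)$ plus its values on the listed tangles.

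The choice $(a_0,a_1,a(i,j))=(1,0,i)$ gives $|X|$. The choice $(0,\log4,\log j!)$ gives a function $g$ with $\log\#[X]\le g(X)=O(|X|\log(|X|+1))$. Both have finite mean by (F2).

Put $z=1/\lambda$. Let $V$ be the sum of $z^{|X|}$ over tangles that are neither edges nor parallel sums. By (F1) and (F2), $(1-z)^{-1}(1-V)^{-1}=5/4$. Set
$$\alpha=\sum_{i+j\ge2}jz^iV^{j-1}=\tfrac{25}{16}(1-z)-1,\qquad s_f=\sum_{i+j\ge2}a(i,j)z^iV^j.$$
Let $W$, $W_P$ and $W_S$ be the sums of $f(X)z^{|X|}$ over all tangles, polyhedral tangles and parallel sums. By duality, series sums also contribute $W_S$. Thus
$$W=za_0+W_P+2W_S,\qquad W_P=\frac{a_1}{540}+\frac{167}{2025}W,\qquad W_S=s_f+\alpha(W_P+W_S).$$
Elimination gives
$$\Big(1-\alpha-\tfrac{167}{2025}(1+\alpha)\Big)W=(1-\alpha)za_0+2s_f+\frac{(1+\alpha)a_1}{540}.\tag{6}$$
Here $0.1626<z<0.1627$, $V<0.0447$ and $0.308<\alpha<0.309$.

For $f=|X|$ we have $s_f=z\big(\frac5{4(1-z)}-1\big)>0.08$, so the right side of (6) exceeds $0.272$. For $f=g$, the bound $j!\le2^{\binom j2}$ gives
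$$s_f\le\frac{V^2\log2}{(1-z)(1-V)^3}<0.0019,$$
so the right side is below $0.0072$. Hence $\sigma/\mu<0.0072/0.272<0.027$, while $\log(\lambda/5.98)>0.0276$. ∎

*Proof of Theorem 1.1(b).* Fix $\delta>0$ with $\log5.98+\delta<(1-\delta)h$. For $k\le5.98^n$ put
$$M=\left\lceil\frac{\log k+\delta n}{\mu h}\right\rceil.$$
Then $M=\Theta(n)$ uniformly in $k$, and $\mu M\le(1-\delta)n$ for large $n$.

By (5) and the law of large numbers, with probability at least $1/2$ the tangle $Y=\mathbf X_M$ satisfies
$$|Y|=\mu M+o(n),\qquad\log\#[Y]=\sigma M+o(n).$$
By (1), each such class $[Y]$ has probability $k^{-1}e^{-\delta n+o(n)}$. So there are at least $ke^{\delta n-o(n)}$ such classes, each with $\lambda^{\mu M}k^{-1}e^{-\delta n+o(n)}$ elements.

Choose one filler $\Pi$ of size $n-\mu M-o(n)$ such that all the tangles $Y\parallel P$, with $P\in\Pi$, have size below $n$. As $Y$ runs through one class and $P$ through $\Pi$, the links $L(Y\parallel P)$ are mutants. By (F1), (F2) and (4), there are at least $\lambda^nk^{-1}e^{-2\delta n-o(n)}$ of them.

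The class $[Y\parallel P]$ determines the multiset of classes of its summands, and hence $[Y]$. A mutation class arises from at most $n$ rooted classes, one for each choice of root. We therefore obtain at least $k$ different mutation classes for large $n$. Now let $\delta\to0$ and apply (F4). ∎

### 2.3. The Jones polynomial as a conductance

Put $y=1/x$, and let $T(G)$ be the Tutte polynomial of $G$ evaluated at $(x,y)$. By [Th], $J(L(X))$ is $T(\widehat X)$ at $x=-t$.

For a set $A$ of edges of $X$, let $\kappa(A)$ and $\operatorname{null}(A)$ be the number of components and the nullity of the spanning subgraph it defines. Set
$$C_X=\sum_{A\text{ joins the terminals}}(x-1)^{\kappa(A)-1}(y-1)^{\operatorname{null}(A)},$$
$$D_X=\sum_{\text{other }A}(x-1)^{\kappa(A)-2}(y-1)^{\operatorname{null}(A)},$$
and
$$U_X=D_X+(y-1)C_X,\qquad F_X=C_X/D_X,\qquad E_X=U_X/D_X.$$
These depend only on $[X]$. We call $(U_X,D_X)$ the ***state*** of $X$. Its entries are Laurent polynomials in $x$ with exponents in $[-|X|,|X|]$.

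Sorting edge sets by whether they join the terminals gives the usual composition rules. The polynomials $U$ and $D$ are multiplicative under $\parallel$, and
$$F_{X\parallel Y}=F_X+E_XF_Y=F_Y+E_YF_X,\qquad E_X(1)=1.\tag{7}$$
Also $T(X)=C_X+(x-1)D_X$ and $T(\widehat X)=yC_X+xD_X$, that is,
$$(y-1)T(X)=U_X+(1-x-y)D_X,\qquad(y-1)T(\widehat X)=yU_X+(1-x-y)D_X.\tag{8}$$
For $X=G((X_e)_e)$, one gets $C_X$ and $D_X$ from the same sums over the non-root edges of $G$, multiplying the term of $A$ by $\prod_{e\in A}C_{X_e}\prod_{e\notin A}D_{X_e}$. Thus $F_X=\Phi_G(x;(F_{X_e})_e)$ for a rational function $\Phi_G$.

This function is regular at $(1;w)$ when all $w_e>0$. By Kirchhoff's formula, $\Phi_G(1;w)$ is the effective conductance between the terminals, with the root removed. Its derivative in $w_e$ is $I_e^2$, where $I_e$ is the potential drop across $e$ when the terminals have potentials $0$ and $1$. We call $F_X(1)$ the *conductance* of $X$.

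An edge is ***live*** if $I_e\ne0$. This does not depend on $w_e$, since a harmonic potential with zero drop across $e$ stays harmonic when $w_e$ changes. The next lemma is the non-degeneracy argument behind Tutte's spring embedding [T2].

**Lemma 2.4.** *For any positive conductances, every vertex of a core meets a live edge. Hence a core of order $M$ has at least $M/6$ live edges.*

*Proof.* Deleting the terminals leaves a connected graph adjacent to both. By the maximum principle, all other vertices have potential in $(0,1)$. So the terminals meet live edges.

Suppose that a vertex $v$, of potential $u$, meets none. Again by the maximum principle, the sets $V_+$ and $V_-$ of vertices with potential above and below $u$ are connected. Let $S$ be the component of $v$ among vertices meeting no live edge. Each outside neighbor of $S$ has potential $u$ and meets a live edge. By harmonicity it is adjacent to both $V_+$ and $V_-$.

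These neighbors separate $v$ from the terminals, so there are at least three of them. Contracting $S$, $V_+$ and $V_-$ gives a $K_{3,3}$ minor, contradicting planarity. Finally, a core of order $M$ has more than $M/3$ vertices. ∎

Let $\beta X$ be the Wheatstone bridge with $X$ in the middle, obtained by substituting $X$ for the edge of $K_4$ opposite the root. Then $|\beta X|=|X|+4$ and
$$F_{\beta X}=\frac{(2x+y+1)+(y+1)^2F_X}{(x+1)^2+(x+2y+1)F_X}.$$
The bridge is balanced, so its conductance is always $1$. The determinant of this Möbius map is $-(x+y-2)(x+y+1)$, and $x+y-2=(x-1)^2/x$. Writing $\operatorname{ord}_p$ for the order of vanishing at $p$, we get
$$\operatorname{ord}_1(F_{\beta X}-F_{\beta X'})=2+\operatorname{ord}_1(F_X-F_{X'}).\tag{9}$$

### 2.4. Two palettes

By (2), restricting to a palette loses only a factor $M^9$. The first lemma shows that $F$ can gain an arbitrarily large power of $M$ in return.

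**Lemma 2.5.** *For every positive integer $H$ there is an integer $a$ with the following property. For all large $M$ there is a palette $\mathcal A$ of order $M$ on which each value of $F\bmod(x-1)^{2a}$ occurs at most $M^{-H}\#\mathcal A$ times.*

*Proof.* Take $a=2H+15$. For $1\le j<a$, let $P_j$ and $P_j'$ be obtained by applying $\beta^j$ to two edges in series and to two edges in parallel. They have equal sizes and conductance $1$. By (9),
$$F_{P_j'}-F_{P_j}=\gamma_j(x-1)^{2j}+O((x-1)^{2j+1}),\qquad\gamma_j\ne0.$$

In $\mathbf X_M$, let $\Gamma$ be the set of live core edges whose tangle has conductance $1$. Given the core, the liveness of an edge is independent of its own tangle, which is a single edge with probability $4/\lambda$. Lemma 2.4 gives $\mathbb E\#\Gamma\ge M/10$. Hence $\#\Gamma\ge M/20$ with probability at least $1/20$.

Let $\Gamma_j\subseteq\Gamma$ consist of the edges carrying $P_j$ or $P_j'$. Given the core and all conductances, the edges of $\Gamma$ fall into $\Gamma_j$ independently, with a fixed positive probability. So there is $c_0>0$ such that, for large $M$, the event
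$$\mathcal E=\{\#\Gamma_j\ge c_0M\text{ for all }1\le j<a\}$$
has probability at least $1/40$.

Now condition on the core, the sets $\Gamma_j$, and the tangles on all other edges. This decides $\mathcal E$ and fixes every $I_e$. The remaining choices between $P_j$ and $P_j'$ are independent fair bits $\xi_e$.

Expand $\Phi_G$ in a Taylor series. Modulo $(x-1)^{2j+1}$, the function $F_{\mathbf X_M}$ is a quantity determined by the bits in $\Gamma_1,\dots,\Gamma_{j-1}$, plus
$$\gamma_j(x-1)^{2j}\sum_{e\in\Gamma_j}\xi_eI_e^2.$$
All these $I_e$ are nonzero. By the Erdős–Littlewood–Offord inequality [Er], the sum takes any given value with probability at most $(\#\Gamma_j)^{-1/2}$.

Reveal the bits for $j=1,\dots,a-1$ in turn. The probability that $\mathcal E$ holds and $F$ has a prescribed residue is then at most $(c_0M)^{-H-7}$. For large $M$ this is below $M^{-H-6}$. Any palette inside $\mathcal E$ therefore works, and Lemma 2.1 provides one. ∎

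The second lemma will stop different states from merging when we close up. The degree of a rational function is its degree as a map of the Riemann sphere. It is subadditive under sums, products and quotients.

**Lemma 2.6.** *For all large $M$ there is a palette $\mathcal B$ of order $M$ such that*
$$\deg(E_{B_1}\cdots E_{B_u})\ge uM^{1/11}$$
*for all $u\ge1$ and all $B_1,\dots,B_u\in\mathcal B$, repetitions allowed.*

*Proof.* Put $d=\lfloor M^{1/5}\rfloor$. By (F5) and Lemma 2.4, with probability at least $1/2$ the core of $\mathbf X_M$ has a live edge $e$ whose ends are at distance at least $d$ from both terminals. Replace the tangle at $e$ by one edge, or by two parallel edges. Since $e$ is live, the resulting tangles $X_1,X_2$ have different conductances. By (8), the function
$$R_X=\frac{T(\widehat X)}{T(X)}=\frac{yE_X+1-x-y}{E_X+1-x-y}$$
determines $E_X$, and hence $F_X$. Thus $R_{X_1}\ne R_{X_2}$.

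We compare the two at $y=0$ by the standard cluster expansion. For a loopless graph, put
$$Z=\sum_Aw^{\operatorname{rank}A}\prod_{f\in A}v_f,$$
and expand $\log Z$ in powers of $w$. The support of a monomial is the set of edges whose variables occur in it. Its $w$-degree is at least the rank of its support, because rank is subadditive. Setting the other variables to zero shows that its coefficient can be computed in the support alone. The support is connected, because $Z$ is multiplicative over components.

Now $R_X=Z_{\widehat X}/Z_X$ at $v_f=y-1$ and $w=-y/(1-y)^2$. So $\log R_X$ collects the monomials whose support contains the root. Those of $w$-degree at most $d$ have connected support on at most $d+1$ vertices, including both terminals, and cannot reach $e$. Therefore
$$R_{X_1}\equiv R_{X_2}\pmod{y^{d+1}}.$$
Their nonzero difference has degree greater than $d$, so one of them has degree greater than $d/2$. Since $\deg R_X\le\deg E_X+2$, one of $X_1,X_2$ lies in $\mathcal E=\{X:\deg E_X\ge d/3\}$.

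Each of the two inserted tangles has Boltzmann probability above $1/10$. So for a fixed position and a fixed replacement, the modified $\mathbf X_M$ lies in $\mathcal E$ with probability at most $10\,\mathbb P(\mathbf X_M\in\mathcal E)$. A union bound gives $\mathbb P(\mathbf X_M\in\mathcal E)\ge1/(40M)$. Lemma 2.1 yields a palette $\mathcal B_0\subseteq\mathcal E$ of probability at least $M^{-5}$.

It remains to prevent cancellation in products. Give independent random signs $\epsilon_p$ to the finitely many zeros and poles of the $E_B$, $B\in\mathcal B_0$, and set $S_B=\sum_p\epsilon_p\operatorname{ord}_pE_B$. Then $\mathbb ES_B^2\ge2d/3$ and $\mathbb ES_B^4\le3(\mathbb ES_B^2)^2$. The Paley–Zygmund inequality and symmetry give
$$\mathbb P\big(S_B\ge\sqrt{d/3}\big)\ge1/24.$$
Fix signs for which at least $1/24$ of the elements of $\mathcal B_0$ satisfy this inequality. These elements form a palette $\mathcal B$, and
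$$2\deg\prod_iE_{B_i}=\sum_p\Big|\sum_i\operatorname{ord}_pE_{B_i}\Big|\ge\sum_iS_{B_i}\ge u\sqrt{d/3}.$$
This gives the claim for large $M$. ∎

### 2.5. Jones fibers

*Proof of Theorem 1.1(a).* Fix $\varepsilon>0$ and put $H=\lceil20/\varepsilon\rceil$. Take $a$, $M$ and $\mathcal A$ from Lemma 2.5, with $M\ge\lambda^{4a}$. Let $m$ be the size of the tangles in $\mathcal A$. By (2),
$$\#\mathcal A\ge\lambda^{m+4a}M^{-10}.\tag{10}$$
Write $k'=kn^3$. The constants $C_1,C_2$ below depend only on $\varepsilon$. We take $c=\exp(1/(4C_1+4C_2))$, so that $(C_1+C_2)\log k'\le n/2$ for $k\le c^n$ and large $n$.

*Step 1: a chain with many states.* Choose $A_1,A_2,\ldots$ independently and uniformly from $\mathcal A$. Define
$$Y_0=\beta^a(\text{edge}),\qquad Y_N=\beta^a(A_N\parallel Y_{N-1}).$$
By (F1), $Y_N$ is uniform on $(\#\mathcal A)^N$ polyhedral tangles of size $N(m+4a)+4a+1$. We claim that every rational function $f$ satisfies
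$$\mathbb P(F_{Y_N}=f)\le M^{-HN}.\tag{11}$$

By (9), $F_{Y_N}$ determines $F_{A_N\parallel Y_{N-1}}$, and $F_{Y_{N-1}}\equiv F_{Y_0}\pmod{(x-1)^{2a}}$ always holds. By (7), $f$ therefore prescribes $F_{A_N}\bmod(x-1)^{2a}$. That residue occurs with probability at most $M^{-H}$. Once $A_N$ is known, $f$ prescribes $F_{Y_{N-1}}$ exactly. Induction gives (11).

*Step 2: choosing the length.* Let $\pi_N$ be the probability that an independent copy of $Y_N$ has the same state as the observed $Y_N$. The state of $Y_N$ is determined by $A_N$ and the state of $Y_{N-1}$. Together with (11), this gives
$$\pi_0=1,\qquad\pi_{N-1}/\#\mathcal A\le\pi_N\le M^{-HN}.$$
The first time that $\pi_N\le1/k'$ is thus at most $N_*=\lceil\log k'/(H\log M)\rceil$. For a suitable $C_1$ we have $N_*\le|Y_{N_*}|\le C_1\log k'\le n$.

Fix $N\le N_*$ that equals this first time with probability at least $1/n$, and put $\nu=|Y_N|$. The states of $Y_N$ with probability between $1/(k'\#\mathcal A)$ and $1/k'$ have total probability at least $1/n$. So there are at least $kn^2$ of them.

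By (10) and $M^{10N}\le M^{10}(k')^{\varepsilon/2}$, each of these states is shared by at least
$$\lambda^\nu k^{-1-\varepsilon/2}n^{-O(1)}\tag{12}$$
values of $Y_N$.

*Step 3: filling the remaining crossings.* Take $\mathcal B$ from Lemma 2.6, of an order $M'$ so large that
$$36C_1(M')^{-1/11}\log M'\le\varepsilon/2.$$
Let $\Pi_1$ be its smallest pool with at least $(4\nu+6)(M')^{-1/11}$ summands. Its elements have $\deg E\ge4\nu+6$ and a common size $\nu_1\le C_2\log k'$. By (3) and the choice of $M'$,
$$\#\Pi_1\ge\lambda^{\nu_1}k^{-\varepsilon/2}n^{-O(1)}.$$

Fix $\delta>0$ and consider the largest filler of size below $n-\nu$. If its elements have $\deg E>2\nu+2$, call it $\Pi$.

Otherwise every smaller filler also has $\deg E\le2\nu+2$, because the degree for $\Pi(\mathcal F_\delta,r)$ is proportional to $r$. In that case let $\Pi$ consist of all $P_1\parallel P_2$, with $P_1\in\Pi_1$ and $P_2$ in the largest filler of size below $n-\nu-\nu_1$.

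In both cases the elements of $\Pi$ have size below $n-\nu$ and a common state $(U_\Pi,D_\Pi)$, with
$$\deg(U_\Pi/D_\Pi)>2\nu+2,\qquad\#\Pi\ge\lambda^{n-\nu}k^{-\varepsilon/2}e^{-\delta n}n^{-O(1)}.\tag{13}$$

*Step 4: closing up.* If $Y_N$ has state $(U,D)$ and $P\in\Pi$, then (8) gives
$$(y-1)\,T(\widehat{Y_N\parallel P})=yUU_\Pi+(1-x-y)DD_\Pi.$$
Suppose that two different states $(U,D)$ and $(U',D')$ give the same result. Since $U_\Pi$ and $D_\Pi$ are nonzero, so are both $U-U'$ and $D-D'$, and
$$\frac{U_\Pi}{D_\Pi}=\frac{(x+y-1)(D-D')}{y(U-U')}.$$
The right side has degree at most $2\nu+2$, contradicting (13).

The states from Step 2 therefore give at least $kn^2$ different Laurent polynomials. Each has exponents in $[-n,n]$ and is positive at $x=1$, so at most $2n+1$ of them agree up to a unit. This leaves at least $k$ Jones polynomials.

By (12), (13), (F1) and (F2), each of these is shared by at least $\lambda^nk^{-1-\varepsilon}e^{-\delta n}n^{-O(1)}$ links in $\mathcal{AL}_n$. Since $c$ does not depend on $\delta$, we may let $\delta\to0$. ∎

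### 2.6. All prime knots

From now on tangles are arbitrary four-ended tangles. We write $+$ for horizontal sum, and $\operatorname{Num}$ and $\operatorname{Den}$ for the two closures. The closure $\operatorname{Den}$ joins the left ends to each other and the right ends to each other. Double branched covers are denoted by $\Sigma$.

Put $\Lambda=\limsup(\#\mathcal K_n)^{1/n}$. It is known that $2<\Lambda<10.4$ [We, St].

**Lemma 2.7.** *There is a constant $C_0$ with the following property. For every $K\in\mathcal K_m$ that is not two-bridge, there is a tangle $S_K$ with at most $m+C_0$ crossings such that:*

1. *$\operatorname{Den}(S_K)=K$;*
2. *$\Sigma(S_K)$ is obtained by gluing a cable space to an irreducible manifold with incompressible torus boundary;*
3. *on $\partial\Sigma(S_K)$, the Seifert fiber of the cable space differs from the slope filled by $\operatorname{Den}$.*

*Proof.* Every diagram of a prime knot has a crossing whose complementary tangle contains no local knot [BM, Corollary 1 and its proof]. Choose such a crossing in a minimal diagram of $K$. The complementary tangle is not rational, since $K$ is not two-bridge. It is therefore prime, and its double branched cover is irreducible with incompressible boundary [Li].

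The ball around the crossing is homeomorphic, as a pair, to the sum of the rational tangles $1/3$ and $0$. Let $S_K$ be the complement of the ball containing the summand $0$, with boundary coordinates in which that ball gives the closure $\operatorname{Den}$. This is a fixed modification near one crossing, so it adds boundedly many crossings.

The region between the two balls lifts to a cable space. Its Seifert fiber meets the meridian of the inner solid torus once, which gives the third property. ∎

*Proof of Theorem 1.1(c).* Fix $\delta>0$. There are only $O(2^m)$ two-bridge knots in $\mathcal K_m$. We can thus fix $m$ for which the number $s$ of other knots in $\mathcal K_m$ satisfies $s\ge(\Lambda e^{-\delta})^{m+C_0}$.

Put $\ell=\lceil2\log_2k\rceil+5$. For $k\le1.4^n$ and large $n$ we have $\ell\le0.98n$. Let $N$ be the largest multiple of $s$ with $N(m+C_0)+\ell+3\le n$. Consider
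$$\operatorname{Num}(u/v+S_{K_1}+\dots+S_{K_N}),\tag{14}$$
where each of the $s$ knots occurs $N/s$ times, and $u/v$ is a rational tangle with $v$ odd and at most $\ell+3$ crossings.

Every string in every summand runs from left to right. Hence exactly one of the fractions $u/v$ and $u/v+1$ makes (14) a knot. For a fixed fraction, all orderings are mutants: to exchange adjacent summands, rotate their sum and then rotate each back.

*Many determinants.* By Conway's formula for tangle sums, the determinant of (14) is $|ud+vd'|$. Here $d=\prod_i\det K_i\ne0$, and $d'$ is an integer independent of $u/v$.

There are $2^\ell-1$ positive rational tangles with at most $\ell$ crossings, and at least half have odd denominator. Adding $1$ where necessary gives at least $2^{\ell-3}$ fractions for which (14) is a knot. Then $u/v+2$ gives a knot as well, and the two determinants determine $(u,v)$ up to four possibilities. So at least $2^{(\ell-5)/2}\ge k$ determinants occur.

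*Many knots for each fraction.* The double branched cover of (14) is the union of the $\Sigma(S_{K_i})$ and a central Seifert manifold. The base of the latter is a sphere with $N$ holes and at most one cone point. All pieces are irreducible with incompressible boundary. So the cover is irreducible and not $S^3$, and the knot is prime.

For large $N$ the central Seifert fibration is unique. Its fiber on each boundary torus is the slope filled by $\operatorname{Den}$, so it does not match the unique fibration of the adjacent cable space. The $N$ Conway spheres therefore belong to the characteristic splitting of the orbifold with cone angle $\pi$ along the knot. This splitting is unique up to isotopy [BS].

The other pieces of the splitting come from a fixed finite set of tangles. For large $N$, the central piece is thus the only one with $N$ boundary components.

An equivalence between two of these knots can now be taken to preserve the central piece and its fiber slopes. Filling along those slopes recovers the knots $K_i$. Their cyclic order is recovered up to reversal, because arcs of the knot join exactly the consecutive spheres. Thus at most $2N$ orderings give the same knot.

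Each of the $k$ determinants is consequently attained by a family of at least
$$\frac{s^N}{2N(N+1)^s}\ge\Lambda^{n-\ell}e^{-\delta n}n^{-O(1)}\ge\Lambda^nk^{-7}e^{-\delta n}n^{-O(1)}$$
mutants in $\mathcal K_n$, where we used $2\log_210.4<7$. These families lie in different fibers of $Q$. Divide by $\#\mathcal K_n\le\Lambda^{n+o(n)}$ and let $\delta\to0$. ∎

## 3. Consequences and limits

### 3.1. The largest fiber

**Proposition 3.1.** (**Full growth rate.**) *Let $\mathcal X_n$ be $\mathcal{AL}_n$ or $\mathcal K_n$. Every invariant unchanged by mutation has a fiber in $\mathcal X_n$ of size $(\#\mathcal X_n)^{1-o(1)}$.*

*Proof.* Apply Theorem 1.1(b) or (c) to the mutation class, with $k=1$. ∎

### 3.2. A ceiling for the universal base

**Proposition 3.2.** (**Small fibers are not exponentially rare.**) *For the double branched cover, the proportion of $\mathcal{AL}_n$ lying in fibers smaller than $1.029^n$ is $e^{-o(n)}$. In particular, it is not $O(\theta^n)$ for any $\theta<1$.*

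*Proof.* Put $k=\lfloor5.98^n\rfloor$ and consider the fibers ranked between $k/2$ and $k$. Each has at most $2\#\mathcal{AL}_n/k$ elements. This is eventually below $1.029^n$, since $\lambda/5.98<1.0281$. By Theorem 1.1(b), together they hold a proportion at least $(k/2)k^{-1}e^{-o(n)}$. ∎

### 3.3. The critical moment

For invariants between the Jones polynomial and the mutation class, the exponent one shows up in the moments of the fiber sizes.

**Proposition 3.3.** (**Transition at one.**) *Let $Q$ be unchanged by mutation and determine $J$. Then $\sum_kp_Q(k,\mathcal{AL}_n)^\gamma$ grows exponentially in $n$ for $0<\gamma<1$, and equals $e^{-o(n)}$ for $\gamma\ge1$.*

*Proof.* For $\gamma\ge1$ the sum lies between $p_Q(1,\mathcal{AL}_n)^\gamma$ and $1$, so Proposition 3.1 applies.

For $\gamma<1$, splitting a fiber increases the sum, so it suffices to treat $J$. Choose $\varepsilon$ with $\gamma(1+\varepsilon)<1$ and take $k=\lfloor c^n\rfloor$ in Theorem 1.1(a). The first $k$ terms contribute at least $k^{1-\gamma(1+\varepsilon)}e^{-o(n)}$. ∎

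## 4. Comparison with the data

Among the $1{,}701{,}935$ prime knots through 16 crossings, counted up to mirror image, the largest Jones fiber has $61$ elements [KLTVZ]. This is far from the behavior in Proposition 3.1. The subexponential factors in Theorem 1.1 are not negligible at this size, and the theorem does not predict the slope seen in the tables.

The main gap left is between parts (a) and (b).

**Question 4.1.** Is there a fixed $c>1$ such that $p_J(k,\mathcal{AL}_n)=k^{-1}e^{-o(n)}$ uniformly for $k\le c^n$?

## References

[BM] Y. Belousov, A. Malyutin, *Hyperbolic knots are not generic*, arXiv:1908.06187.

[BS] F. Bonahon, L. Siebenmann, *The characteristic toric splitting of irreducible compact 3-orbifolds*, Math. Ann. 278 (1987).

[CE] W. Cunningham, J. Edmonds, *A combinatorial decomposition theory*, Canad. J. Math. 32 (1980).

[CFGN] G. Chapuy, É. Fusy, O. Giménez, M. Noy, *On the diameter of random planar graphs*, Combin. Probab. Comput. 24 (2015).

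[DGS] P. Dłotko, D. Gurnari, R. Sazdanovic, *Data driven perspectives on knot theory*, arXiv:2503.15103.

[Er] P. Erdős, *On a lemma of Littlewood and Offord*, Bull. Amer. Math. Soc. 51 (1945).

[Gr] J. Greene, *Lattices, graphs, and Conway mutation*, Invent. Math. 192 (2013).

[KLTVZ] T. Kelomäki, A. Lacabanne, D. Tubbenhauer, P. Vaz, V. L. Zhang, *On detection probabilities of link invariants*, arXiv:2509.05574.

[Li] W. B. R. Lickorish, *Prime knots and tangles*, Trans. Amer. Math. Soc. 267 (1981).

[MT] W. Menasco, M. Thistlethwaite, *The classification of alternating links*, Ann. of Math. 138 (1993).

[O+] P. Olivares-Sánchez et al., *Knots, black holes, databases, and birthdays: Collision entropy of knot invariants*, arXiv:2609.08298.

[So] A. Sokal, *The multivariate Tutte polynomial (alias Potts model) for graphs and matroids*, Surveys in Combinatorics 2005.

[St] A. Stoimenow, *On the number of links and link polynomials*, Q. J. Math. 55 (2004).

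[ST] C. Sundberg, M. Thistlethwaite, *The rate of growth of the number of prime alternating links and tangles*, Pacific J. Math. 182 (1998).

[Th] M. Thistlethwaite, *A spanning tree expansion of the Jones polynomial*, Topology 26 (1987).

[T1] W. T. Tutte, *A census of planar maps*, Canad. J. Math. 15 (1963).

[T2] W. T. Tutte, *How to draw a graph*, Proc. London Math. Soc. 13 (1963).

[We] D. J. A. Welsh, *On the number of knots and links*, Colloq. Math. Soc. János Bolyai 60 (1992).
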